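\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}_p}

\begin{document}

\title{Randomized self-triggered DMPC for linear systems with local and global constraints: order-optimal tightening and sampling rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how often $M$ perturbed linear subsystems must be measured in order to respect a global coupled constraint. An explicit tightening is given for a budget of $R$ samples per step and a violation probability $\delta\le10^{-3}$ per step and constraint row. It charges a disturbance of age $s$ only the fraction $\min\{1,\sqrt{\ln(1/\delta)/(Rs)}\}$ of its worst-case effect. For uniformly bounded and stabilizable subsystems, a randomized self-triggered distributed model predictive control (DMPC) scheme with mean rate at most $2R$ needs only a constant multiple of this tightening beyond the usual tube. If initially feasible, it is recursively feasible, is input-to-state stable and meets the local constraints surely. The bounded disturbances may react to all past states and inputs, but do not see the sampling schedule. Conversely, if the subsystems are uniformly observable from a coupled output, no scheme can confine that output to a narrower band, up to factors in width and rate that are independent of $M$. For identical subsystems with a two-sided constraint and disturbances bounded by a small constant times $1/M$, this yields the optimal sampling rate. At fixed $\delta>0$ it is $\Theta(M^{1-1/(2r)})$ if the spectral radius is one and the largest Jordan block on the unit circle has size $r$. At $\delta=1/M$ it is $(2\ln\rho+o(1))M/\ln M$ for spectral radius $\rho>1$. In both cases deterministic self-triggering needs $\Theta(M)$.
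\end{abstract}

\section{Introduction}

We consider $M$ dynamically decoupled subsystems
\begin{gather}
x^i(t+1)=A^ix^i(t)+B^iu^i(t)+w^i(t),\label{sys}\\
x^i(t)\in\mathcal X^i,\qquad u^i(t)\in\mathcal U^i,\qquad w^i(t)\in\mathcal W^i=\{w:\|w\|\le\bar w^i\},\label{loc}
\end{gather}
which share the global constraint
\begin{equation}
y(t)\triangleq\sum_{i=1}^M\big(\Psi^i_xx^i(t)+\Psi^i_uu^i(t)\big)\le\one .\label{glob}
\end{equation}
Here $x^i\in\mathbb R^{n_i}$ with $n_i\le n$, and $\bar w^i>0$. The sets $\mathcal X^i,\mathcal U^i$ are compact convex neighbourhoods of the origin.

Robust MPC enforces constraints by tightening them around a nominal trajectory \citep{chisci,mayne}. This method has been extended to coupled constraints \citep{richards}, and distributed solvers for the resulting type of optimal control problem (OCP) are available \citep{wang}. Self-triggered MPC saves resources by choosing the next sampling instant at the current one and running open loop in between \citep{brunner,dai}. For a single loop, near-maximal average inter-sampling times can be synthesized from finite abstractions \citep{gleizer}.

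\citet{li} combined tubes, self-triggering and the alternating direction method of multipliers (ADMM) for \eqref{sys}--\eqref{glob}. After $l$ open-loop steps they tighten \eqref{glob} by
\begin{equation}
\sum_{i=1}^M\|\Psi^i_x\|\,\bar w^i\sum_{s=1}^{l}\|A^i\|^{s-1}.\label{old}
\end{equation}
Because the errors of all subsystems add up, their feasibility condition requires $\bar w^i=O(1/M)$ for fixed coupling matrices. With such small disturbances the local constraints would permit very long inter-sampling times. The global constraint is the bottleneck, and for a fixed horizon the scheme takes on the order of $M$ samples per step. This raises the question of how many samples a global constraint really needs, and which tightening a given sampling budget forces.

We answer this question up to constant factors, for heterogeneous networks. The contributions are as follows.

1) We introduce a tightening $\epsilon(R,\delta)$ in which each term of a sum like \eqref{old} is discounted by a Monte Carlo factor. For uniformly bounded and stabilizable subsystems, we construct a self-triggered DMPC scheme with mean rate at most $2R$. Its tightening exceeds that of tube feedback sampled at every step by $O(\epsilon(R,\delta))$. Given initial feasibility, each row of \eqref{glob} holds at each time with probability at least $1-\delta$, and all other guarantees hold surely (Theorem~\ref{thm:up}). The probability comes from private coins of the controller. No statistical model of the disturbance is used.

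2) Under uniform observability, we prove a matching converse for two-sided constraints (Theorem~\ref{thm:low}). It holds for every such network, and for all schemes, including centralized, nonlinear and randomized ones with state-dependent sampling.

3) For identical subsystems with $\bar w^i=\vartheta/M$ and small fixed $\vartheta$, the spectrum of $A$ determines the optimal rate (Theorem~\ref{thm:id}). For instance, at fixed $\delta>0$, $M$ integrators need $\Theta(\sqrt M)$ samples per step and $M$ double integrators need $\Theta(M^{3/4})$. Deterministic triggering needs $\Theta(M)$ in both cases.

The closest earlier work we know is on distributed counting. \citet{huang} showed that randomization reduces the communication for tracking a sum of $M$ monotone counters from order $M$ to order $\sqrt M$, because unbiased local errors add in the mean square. We use the same principle. Non-monotone random streams were treated by \citet{liu}, and adaptive adversaries by \citet{xiong} and \citet{cohen}. In those models each site sees all of its own data and only messages are counted. Here a subsystem is not observed at all between samples, its dynamics may be unstable, and the estimates are fed back. Random sensor schedules have also been studied for systems with stochastic noise \citep{farokhi}.

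Our estimator combines inverse-probability weights \citep{horvitz}, multilevel allocation of samples \citep{giles,rhee}, and dyadic differences in the spirit of \citet{woodruff}. The converse uses a standard change of measure \citep[see][]{kaufmann} and a weighted form of the Hankel rank argument of \citet{boyd}.

Section 2 defines the admissible schemes and the tightening. Section 3 constructs the scheme, and Section 4 proves its properties and the converse. Section 5 treats identical subsystems, and Section 6 concludes. The lemmas are proved in the appendices.

\begin{notation}
$\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_P^2=x^TPx$, and $\mathbb B$ is the closed unit ball. The symbols $\oplus,\ominus$ denote the Minkowski sum and the Pontryagin difference. Time intervals consist of integers. The $j$th entry of $y$ is $y_j$, and $c^i$ is the first row of $\Psi_x^i$. Throughout, $0\le\delta\le10^{-3}$ and $\ell=\ln(1/\delta)$, with $\ell=\infty$ for $\delta=0$. The index $i$ is dropped when a single subsystem is discussed.
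\end{notation}

\section{Preliminaries and properties of sampled subsystems}

\begin{definition}\label{def:scheme}
The initial state is known. A \emph{sample} of subsystem $i$ at time $t$ reveals $x^i(t)$. At each time a \emph{scheme} selects subsystems to sample and then selects the inputs. Each decision is a measurable function of a random seed and of all samples obtained so far in the network. Let $\mathcal N(T)$ be the number of samples at times $1,\dots,T$. The scheme has \emph{rate at most} $R$ if
\[
\limsup_{T\to\infty}\E\,\mathcal N(T)/T\le R
\]
for every fixed admissible disturbance sequence. It has \emph{risk at most} $\delta$ if $\Pr(y_j(t)>1)\le\delta$ for every such sequence and all $j,t$.
\end{definition}

Deterministic robust self-triggered controllers are schemes with risk $0$. Every reading of a state counts as a sample, including one made only to test a triggering condition.

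Our lower bounds use only fixed disturbance sequences. Our upper bounds hold for the larger class of \emph{reactive} disturbances. For these, $w^i(t)\in\mathcal W^i$ is any measurable function of the states and applied inputs of the whole network up to time $t$, and of external randomness independent of the seed. This covers bounded model errors and bounded physical interactions. It excludes an adversary with direct access to the sampling instants.

\begin{definition}
For $R>0$ and integers $L^1,\dots,L^M\ge1$, let
\begin{equation}
\gamma(s)=\min\Big\{1,\sqrt{\frac{\ell}{Rs}}\Big\},\qquad
D^i=\bar w^i\sum_{s=1}^{L^i-1}\gamma(s)\,\|(A^i)^{s-1}\|,\qquad D=\sum_{i=1}^MD^i .\label{D}
\end{equation}
The \emph{sampling tightening} is
\begin{equation}
\epsilon(R,\delta)=\min\Big\{D:\ \sum_{i=1}^M 1/L^i\le R\Big\}.\label{eps}
\end{equation}
\end{definition}

The minimum exists because $D$ is nondecreasing in each $L^i$ and a subset of $\mathbb N^M$ has finitely many minimal elements. Also, $\epsilon$ is nonincreasing in $R$. The network takes about $Rs$ samples in $s$ steps, and $\gamma(s)$ is the relative accuracy of a poll of that size at confidence $1-\delta$. For $\delta=0$ we have $\gamma\equiv1$, and \eqref{D} has the form of \eqref{old}.

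We use two assumptions with a common constant $\kappa\ge1$. The construction needs the first, and the converse needs the second.

\medskip\noindent
(A1) There are gains $K^i$ such that $A^i_K=A^i+B^iK^i$ satisfies $\sum_{k\ge0}\|(A_K^i)^k\|\le\kappa$. The norms of $A^i,B^i,K^i,\Psi^i_x,\Psi^i_u$ are at most $\kappa$.

\smallskip\noindent
(A2) $\|x\|\le\kappa\max_{0\le j<n}|c^i(A^i)^jx|$ for all $i$ and $x$.

\medskip
The next lemma says that the sum in $D^i$ is dominated by a single time scale, and that an impulse response has no isolated peaks. Its constants do not depend on the eigenvalues. The proof is in Appendix A.

\begin{lemma}\label{lem:rank}
Let $A$ be a square matrix of order at most $n$ and $c$ a row vector.

(a) For every integer $T\ge1$,
\[
\sum_{s=1}^T\gamma(s)\|A^{s-1}\|\le16n\max_{1\le s\le T}s\,\gamma(s)\|A^{s-1}\|.
\]

(b) For integers $1\le m\le k+1$, we have $\ m\|cA^k\|\le n\sum_{|j-k|<m}\|cA^j\|$.
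\end{lemma}

\section{Randomized DMPC scheme for the coupled constraints}

Fix $R>0$, $\delta$ and any integers $L^i\ge1$, and let $D^i,D$ be given by \eqref{D}.

\subsection{Randomized self-triggering mechanism}

Consider one subsystem. Samples at times $a$ and $e$ reveal the accumulated disturbance of the interval $b=[a,e)$:
\begin{equation}
\Delta_b\triangleq\sum_{\tau=a}^{e-1}A^{e-1-\tau}w(\tau)=x(e)-A^{e-a}x(a)-\sum_{\tau=a}^{e-1}A^{e-1-\tau}Bu(\tau).\label{Delta}
\end{equation}

Divide time into \emph{epochs} $[t_0,t_0+L)$, where $t_0$ is a multiple of $L$. A \emph{level} is a number $S\in\{2,4,8,\dots\}$ with $S/2\le L-1$. The \emph{blocks} of level $S$ in the epoch are
\[
b=[t_0+jS,\ e_b),\qquad e_b=t_0+jS+S/2<t_0+L,\qquad j=0,1,\dots
\]
The block $b$ is \emph{alive} at those times $t$ of its epoch that satisfy $e_b\le t<e_b+S/2$. By the binary expansion of $t-t_0$, the blocks alive at $t$ partition $[t_0,t)$. There is at most one of each level, and those of lower level are more recent.

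A disturbance in an alive block of level $S$ has age $t-\tau\le\min\{S,L-1\}$. Hence
\begin{equation}
\|A^{t-e_b}\Delta_b\|\le h_S\triangleq\bar w\sum_{s=1}^{\min\{S,L-1\}}\|A^{s-1}\|.\label{h}
\end{equation}
Call a level and its blocks \emph{active} if $S\ge\ell/R$. For an active level put
\begin{equation}
q_S=\min\Big\{1,\ \frac{RS\gamma(S)h_S}{16D}\Big\},\label{q}
\end{equation}
and write $q_b=q_S$ for its blocks. If $D=0$, then all $L^i=1$ and there are no levels.

\begin{algo}[Sampling and estimation in one subsystem]\label{alg1}\leavevmode
\begin{enumerate}
\item At the start $t_0$ of an epoch, sample $x(t_0)$. For each active block $b$ of the epoch, draw a private coin $\xi_b\in\{0,1\}$ with mean $q_b$. All coins in the network are independent.
\item Sample at both end points of every block with $\xi_b=1$.
\item At time $t$ in the epoch, use the estimate
\begin{equation}
\hat x(t)=A^{t-t_0}x(t_0)+\sum_{\tau=t_0}^{t-1}A^{t-1-\tau}Bu(\tau)
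+\sum_{b\text{ active, alive at }t}\frac{\xi_b}{q_b}A^{t-e_b}\Delta_b .\label{est}
\end{equation}
\end{enumerate}
\end{algo}

The next sampling instant is known at each sampling instant, so the mechanism is self-triggered. Through the weight $1/q_b$, a sampled subsystem deliberately overreacts on behalf of those that were not sampled. The coin $\xi_b$ has no effect on the estimate before time $e_b$. A reactive disturbance therefore learns nothing about it until $\Delta_b$ is already fixed.

Write $\tilde x^i=\hat x^i-x^i$. The following lemma is proved in Appendix B.

\begin{lemma}\label{lem:est}
Suppose that the disturbance is reactive and that the inputs at time $t$ are functions of $t$ and of the estimates up to time $t$.

(a) Algorithm~\ref{alg1} has rate at most $R+\sum_i1/L^i$.

(b) Surely $\|\tilde x^i(t)\|\le\nu^i\sup_{\tau<t}\|w^i(\tau)\|/\bar w^i$, where $\nu^i\triangleq D^i+64\gamma(1)D/\ell\le11D$.

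(c) Let $F^i_k$ be deterministic row vectors with $\sum_{k\ge0}\|F_k^i\|\le G$ for each $i$. Then for every $t$,
\[
\Pr\Big(\sum_{i=1}^M\sum_{\tau=0}^tF^i_{t-\tau}\tilde x^i(\tau)>19GD\Big)\le\delta .
\]
\end{lemma}

\subsection{Constraints tightening}

Assume (A1), and put $\Gamma=3\kappa^5$ and $\Psi^i_K=\Psi_x^i+\Psi^i_uK^i$. Let $\mathcal E^i$ be the closure of $\bigoplus_{k\ge0}(A_K^i)^k\mathcal W^i$. Define $\sigma\in\mathbb R^p$ by
\begin{equation}
\sigma_j=\sum_{i=1}^M\max_{e\in\mathcal E^i}(\Psi^i_Ke)_j\le2\kappa^3\sum_{i=1}^M\bar w^i.\label{sigma}
\end{equation}
These are the tubes and the global tightening for the feedback $K^i$ when every state is measured at every step. We impose on the nominal system $z^i(t+1)=A^iz^i(t)+B^iv^i(t)$ the constraints
\begin{subequations}\label{tight}
\begin{gather}
z^i\in\mathcal X^i\ominus(\mathcal E^i\oplus\Gamma\nu^i\mathbb B),\qquad
v^i\in\mathcal U^i\ominus(K^i\mathcal E^i\oplus\Gamma\nu^i\mathbb B),\label{tightloc}\\
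\sum_{i=1}^M(\Psi_x^iz^i+\Psi_u^iv^i)\le(1-19\Gamma D)\one-\sigma.\label{tightglob}
\end{gather}
\end{subequations}

We suppose that the origin lies in the interior of the set \eqref{tight}. Choose weights $Q_x^i,Q_u^i>0$ and let $P^i$ solve
\begin{equation}
(A_K^i)^TP^iA_K^i+Q_x^i+(K^i)^TQ_u^iK^i=P^i.\label{lyap}
\end{equation}
Choose ellipsoids $T^i_f=\{z:\|z\|_{P^i}\le r^i\}$, with $r^i>0$ so small that \eqref{tight} holds with $v^i=K^iz^i$ on $T_f=\prod_iT_f^i$. The set $T_f$ is invariant under this feedback.

\subsection{Self-triggered DMPC algorithm}

For a horizon $N$, the OCP $\mathbb P(z)$ is
\[
\min\ \sum_{i=1}^M\Big[\sum_{l=0}^{N-1}\big(\|z^i_l\|^2_{Q_x^i}+\|v_l^i\|_{Q_u^i}^2\big)+\|z_N^i\|_{P^i}^2\Big],
\]
subject to $z_0=z$, the nominal dynamics, \eqref{tight} for $0\le l<N$, and $z_N\in T_f$. It is separable except for \eqref{tightglob}, so distributed ADMM applies \citep{wang}. We assume that it is solved exactly.

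\begin{algo}[Randomized self-triggered DMPC]\label{alg2}\leavevmode
\begin{enumerate}
\item Set $z(0)=x(0)$. Solve $\mathbb P(z(t))$ at $t=0$ and at any further preassigned instants.
\item Between these instants, let $(z,v)$ follow the last plan, continued by $v^i=K^iz^i$ beyond its horizon.
\item Each subsystem runs Algorithm~\ref{alg1} and applies
\begin{equation}
u^i(t)=v^i(t)+K^i\big(\hat x^i(t)-z^i(t)\big).\label{law}
\end{equation}
\end{enumerate}
\end{algo}

The nominal state is not reset by measurements, so $(z,v)$ is deterministic. A sample causes neither an optimization nor a message between subsystems.

\section{Main properties of the scheme and its optimality}

\begin{theorem}[Feasibility, constraints satisfaction and stability]\label{thm:up}
Assume that (A1) holds, that the origin is interior to \eqref{tight}, and that $\mathbb P(x(0))$ is feasible. Under Algorithm~\ref{alg2} and any reactive disturbance:

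(1) $\mathbb P(z(t))$ is feasible for all $t$.

(2) Surely $x^i(t)\in\mathcal X^i$ and $u^i(t)\in\mathcal U^i$ for all $i,t$.

(3) $\Pr(y_j(t)>1)\le\delta$ for all $j,t$.

(4) The closed loop is input-to-state stable, uniformly in the coins: $z(t)\to0$ exponentially, and
\[
\|x^i(t)-z^i(t)\|\le(\kappa+\kappa^3\nu^i/\bar w^i)\sup_{\tau<t}\|w^i(\tau)\|.
\]

(5) The rate is at most $R+\sum_i1/L^i$. If the $L^i$ attain \eqref{eps}, then the rate is at most $2R$ and $D=\epsilon(R,\delta)$.
\end{theorem}

\begin{proof}
The continued plan satisfies \eqref{tight} forever and stays in $T_f$ from the end of its horizon on. Every later window of $N$ steps of it is therefore feasible, which proves (1).

By \eqref{law}, $x^i-z^i=e^i+\zeta^i$, where
\[
e^i(t)=\sum_{\tau<t}(A^i_K)^{t-1-\tau}w^i(\tau)\in\mathcal E^i,\qquad
\zeta^i(t)=\sum_{\tau<t}(A_K^i)^{t-1-\tau}B^iK^i\tilde x^i(\tau).
\]
Also $u^i-v^i=K^ie^i+K^i(\zeta^i+\tilde x^i)$. Lemma~\ref{lem:est}(b) gives $\|\zeta^i\|\le\kappa^3\nu^i$ and $\|K^i(\zeta^i+\tilde x^i)\|\le(\kappa^4+\kappa)\nu^i$. Both bounds are at most $\Gamma\nu^i$, so \eqref{tightloc} yields (2). Keeping the factor $\sup_{\tau<t}\|w^i(\tau)\|/\bar w^i$ in these estimates gives the inequality in (4).

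The coupled output equals
\[
y(t)=\sum_i\big(\Psi_x^iz^i(t)+\Psi_u^iv^i(t)\big)+\sum_i\Psi_K^ie^i(t)+\sum_i\sum_{\tau\le t}F^i_{t-\tau}\tilde x^i(\tau),
\]
with $F_0^i=\Psi_u^iK^i$ and $F_k^i=\Psi_K^i(A_K^i)^{k-1}B^iK^i$ for $k\ge1$. We have $\sum_k\|F_k^i\|\le\kappa^2+2\kappa^5\le\Gamma$. By \eqref{sigma} and \eqref{tightglob}, the first two sums total at most $(1-19\Gamma D)\one$. Lemma~\ref{lem:est}(c), applied to each row, proves (3).

Let $V(t)$ be the cost that remains in the current continued plan. By \eqref{lyap}, the feasible window used for (1) has this same cost, so solving again cannot increase $V$. Hence
\[
V(t+1)\le V(t)-\sum_i\|z^i(t)\|^2_{Q_x^i}.
\]
If $z(t)\in T_f$, switching to $v^i=K^iz^i$ at time $t$ was feasible in the last OCP, so $V(t)\le\sum_i\|z^i(t)\|_{P^i}^2$. Otherwise $\|z(t)\|$ is bounded away from zero, while $V(t)$ is bounded by compactness. Thus $\sum_i\|z^i(t)\|^2_{Q_x^i}\le V(t)\le C\|z(t)\|^2$ for some $C$, and $z$ decays exponentially. This completes (4). Statement (5) is Lemma~\ref{lem:est}(a).
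\end{proof}

The guarantee (3) is per step. Over $T$ steps, \eqref{glob} holds throughout with probability at least $1-pT\delta$. The length of a mission therefore enters the tightening only through a factor of order $\sqrt{\ln T}$.

The converse rests on the following lemma about estimating a weighted sum of signs. It is proved in Appendix C.

\begin{lemma}\label{lem:query}
Let $a_1,\dots,a_M\ge0$ and $\eta\ge0$. A randomized procedure adaptively reads entries of $\theta\in\{-1,1\}^M$ and outputs $Z$. Suppose that, for every fixed $\theta$, each of the two events $\pm(\sum_ia_i\theta_i-Z)>\eta$ has probability at most $\delta$. Let $\pi_i$ be the probability that $\theta_i$ is read when $\theta$ is uniform, and let $I=\{i:\pi_i\le1/4\}$. Then for all $\mu_i\in[0,1/2]$,
\[
\sum_{i\in I}\pi_i\mu_i^2\le\frac{\ell}{20}\quad\Longrightarrow\quad\sum_{i\in I}\mu_ia_i\le2\eta .
\]
\end{lemma}

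\begin{theorem}[Necessity of the tightening]\label{thm:low}
Assume (A2). Consider any scheme of rate at most $R>0$, and let $\hat y(t)$ be any quantity computed from its seed and its samples up to time $t$. Suppose that
\begin{equation}
\Pr\big(y_1(t)-\hat y(t)>\eta\big)\le\delta,\qquad \Pr\big(y_1(t)-\hat y(t)<-\eta\big)\le\delta\label{band}
\end{equation}
for every $t$ and every fixed admissible disturbance sequence. Then
\[
\eta\ \ge\ \epsilon(13nR,\delta)/C_0,\qquad C_0=2\cdot10^4\,n^{9/2}\kappa .
\]
\end{theorem}

\begin{proof}
It suffices to treat $\eta>0$. The function $\gamma$ is taken at the rate $R$.

\emph{Step 1: one time scale for each subsystem.} Put
\[
\lambda=\frac{R}{96n^{5/2}\kappa\eta},\qquad g_i(s)=s\,\gamma(s)\,\bar w^i\|(A^i)^{s-1}\|,\qquad
\varphi_i=\max_{s\ge1}\min\Big\{\frac1s,\ \lambda g_i(s)\Big\}.
\]
The maximum is positive and is attained at some $s_i$. Let $L^i=\lceil1/\varphi_i\rceil$, so that $1/L^i\le\varphi_i$. For $s\le L^i-1$ we have $1/s>\varphi_i$, and hence $\lambda g_i(s)\le\varphi_i$. Lemma~\ref{lem:rank}(a) gives $D^i\le16n\varphi_i/\lambda$. We shall show that
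\begin{equation}
\sum_i\varphi_i\le13nR.\label{goal}
\end{equation}
These $L^i$ are then admissible in \eqref{eps} for the rate $13nR$. Since $\gamma$ does not increase with the rate, it follows that
\[
\epsilon(13nR,\delta)\le208n^2R/\lambda\le C_0\eta .
\]

\emph{Step 2: the disturbance.} Fix $i$, and write $s=s_i$ and $m=\lceil s/2\rceil$. The set $\mathcal R=\bigoplus_{j<m}A^j\mathcal W$ is compact and has nonempty interior. Choose $f_1,\dots,f_{n_i}\in\mathcal R$ that maximize $|\det(f_1,\dots,f_{n_i})|$. By Cramer's rule, every point of $\mathcal R$ is a combination of the $f_r$ with coefficients in $[-1,1]$. Thus, for every row vector $\psi$,
\begin{equation}
\sum_r|\psi f_r|\ge\max_{f\in\mathcal R}\psi f=\bar w\sum_{j<m}\|\psi A^j\|.\label{auer}
\end{equation}

Each $f_r$ is the accumulated disturbance of an admissible string $\mathbf w_r$ of length $m$. Divide time into segments $[jm,(j+1)m)$. On each segment apply the admissible string $n^{-1}\sum_r\theta_r\mathbf w_r$. The signs $\theta_r$ are uniform, independent over indices, segments and subsystems, and independent of the seed.

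\emph{Step 3: one influential recent sign.} Fix $t\ge T_0\triangleq2n\max_is_i$. The output $y_1(t)$ is a linear function of the initial state, the applied inputs and the signs. A sign $\theta_r$ of a segment that ends at $e\le t$ has coefficient $n^{-1}cA^{t-e}f_r$.

By (A2), there is $k\in[s-1,s+n-2]$ with $\|cA^k\|\ge\|A^{s-1}\|/\kappa$. Consider the $2m-1$ times $t-1-j$ with $|j-k|<m$. They meet at most three segments. These segments end no later than $t$, because $j\ge s-m\ge m-1$. They start no earlier than $t-k-2m+1\ge t-2ns$.

By \eqref{auer} and Lemma~\ref{lem:rank}(b), the absolute coefficients of their at most $3n$ signs sum to at least
\[
\frac{\bar w}{n}\sum_{|j-k|<m}\|cA^j\|\ \ge\ \frac{m\bar w}{n^2}\|cA^k\|.
\]
Select the sign with the largest absolute coefficient. Call it $\theta_i$, negating it if necessary so that its coefficient $a_i$ is nonnegative. Then
\begin{equation}
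\gamma(s_i)\,a_i\ \ge\ \frac{g_i(s_i)}{6n^3\kappa}.\label{ai}
\end{equation}
For given inputs, $\theta_i$ affects only the state of subsystem $i$, and only after time $t-2ns_i$.

\emph{Step 4: a time with few samples.} Let $\pi_i(t)$ be the probability, under this random disturbance, that subsystem $i$ is sampled in $(t-2ns_i,t]$. A sample of subsystem $i$ lies in at most $2ns_i$ such windows. Therefore
\[
\sum_{t=T_0}^T\sum_i\frac{\pi_i(t)}{s_i}\le2n\,\E\,\mathcal N(T).
\]
Since $\mathcal N(T)/T\le M$, the reverse Fatou lemma shows that $\limsup\E\,\mathcal N(T)/T\le R$ also after averaging over the signs. We can thus fix $t\ge T_0$ such that $\pi_i=\pi_i(t)$ satisfies
\begin{equation}
\sum_i\pi_i/s_i\le3nR.\label{few}
\end{equation}

\emph{Step 5: reduction to Lemma~\ref{lem:query}.} Treat the seed and all unselected signs as internal randomness. Simulate the scheme up to time $t$, and read $\theta_i$ when subsystem $i$ is first sampled in $(t-2ns_i,t]$. By Step 3, this suffices to compute every requested sample, and hence every input and $\hat y(t)$. It also suffices to compute $y_1(t)-\sum_ia_i\theta_i$. Output
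\[
Z=\hat y(t)-\Big(y_1(t)-\sum_ia_i\theta_i\Big).
\]
By \eqref{band}, averaged over the unselected signs, this procedure satisfies the hypothesis of Lemma~\ref{lem:query}. Its reading probabilities are the $\pi_i$.

Take $\mu_i=\gamma(s_i)/(8\sqrt n)$. From \eqref{few} and $\gamma(s)^2\le\ell/(Rs)$, we get $\sum_i\pi_i\mu_i^2\le3\ell/64\le\ell/20$. The lemma and \eqref{ai} give
\[
\sum_{i\in I}g_i(s_i)\le96n^{7/2}\kappa\eta,
\]
so $\sum_{i\in I}\varphi_i\le nR$. For $i\notin I$ we have $\varphi_i\le1/s_i\le4\pi_i/s_i$, and these terms total at most $12nR$. This proves \eqref{goal}.
\end{proof}

The two theorems fit together as follows. Let $\eta_{\rm est}(R,\delta)$ be the infimum of those $\eta$ for which some scheme of rate at most $R$ and some $\hat y$ satisfy \eqref{band}. Let $\eta_{\rm ctl}(R,\delta)$ be the same infimum with $\hat y\equiv0$ and $x(0)=0$, that is, the half-width of the narrowest enforceable two-sided constraint. Local constraints are not imposed in these two definitions.

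\begin{corollary}\label{cor}
Under (A1) and (A2),
\begin{align*}
\epsilon(13nR,\delta)/C_0&\le\eta_{\rm est}(R,\delta)\le19\kappa\,\epsilon(R/2,\delta),\\
\epsilon(13nR,\delta)/C_0&\le\eta_{\rm ctl}(R,\delta)\le\sigma_1+19\Gamma\,\epsilon(R/2,\delta).
\end{align*}
If the first rows of all $\Psi_u^i$ vanish, then also $\eta_{\rm ctl}(R,\delta)\ge\sigma_1/(2\kappa^{n+3})$.
\end{corollary}

\begin{proof}
The displayed lower bounds are Theorem~\ref{thm:low}. For the upper bounds, run Algorithm~\ref{alg1} with parameter $R/2$ and minimizing $L^i$. For estimation, use zero inputs, $\hat y=\sum_ic^i\hat x^i$, and Lemma~\ref{lem:est}(c) with $F^i_0=\pm c^i$ and $F^i_k=0$ for $k\ge1$. For control, use \eqref{law} with $z=v=0$ and the decomposition of $y$ in the proof of Theorem~\ref{thm:up}.

For the last claim, (A1) and (A2) give $\|c^i\|\ge\kappa^{-n}$. The two choices $w^i(0)=\pm\bar w^i(c^i)^T/\|c^i\|$ give $y_1(1)=o\pm\sum_i\bar w^i\|c^i\|$, where $o$ depends only on the seed. One of the events $o\ge0$, $o\le0$ has probability at least $1/2$. Hence $\eta_{\rm ctl}\ge\kappa^{-n}\sum_i\bar w^i$, and \eqref{sigma} applies.
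\end{proof}

For $\delta=0$ no level is active, and Algorithm~\ref{alg1} samples subsystem $i$ with period $L^i$. So, for sure worst-case bounds on the coupled output, state-dependent triggering improves on multirate periodic sampling by at most constant factors in rate and in $\eta_{\rm est}$. For $\delta>0$, the gain from randomization can be unbounded, as the next section shows.

\section{Example: networks of identical subsystems}

Let all subsystems have the same data $A,B,\mathcal X,\mathcal U$, independent of $M$, and let $x(0)=0$. The global constraint consists of the two rows
\[
\Big|\sum_{i=1}^M(cx^i+du^i)\Big|\le1 .
\]
Assume that $(A,B)$ is stabilizable and $(c,A)$ is observable, and fix $\kappa$ for which (A1) and (A2) hold. Let $\bar w^i=\vartheta/M$ with fixed $0<\vartheta\le1/(4\kappa^3)$. This is the scaling of \citet{li}, and it gives $\sigma_j\le1/2$.

Denote by $R^*(M,\delta)$ the infimum of the rates of schemes that satisfy the local constraints surely and have risk at most $\delta$. Let $\rho$ be the spectral radius of $A$.

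\begin{theorem}[Optimal sampling rates]\label{thm:id}
In this setting the following hold as $M\to\infty$, with implied constants independent of $M$ and of $\delta\in[0,10^{-3}]$.

(1) If $\rho\ge1$, then $R^*(M,0)=\Theta(M)$.

(2) If $\rho<1$ and $\delta>0$, then $R^*(M,\delta)=O(\ell)$.

(3) If $\rho=1$ and the largest Jordan block of an eigenvalue of modulus one has size $r$, then
\[
R^*(M,\delta)=\Theta\Big(M\min\{1,\ell/M\}^{1/(2r)}\Big).
\]

(4) If $\rho>1$, then $R^*(M,1/M)=(2\ln\rho+o(1))\,M/\ln M$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} We have $\nu^i\le11D$, $\mathcal E^i\subseteq(\kappa\vartheta/M)\mathbb B$ and $\sigma_j\le1/2$. So there is a constant $D_0>0$ such that, for large $M$, the origin is interior to \eqref{tight} whenever $D\le D_0$. Theorem~\ref{thm:up} then applies with $z=v=0$. With all $L^i=L$, the rate is at most $R+M/L$. The choice $L=1$ gives $D=0$ and rate $M$ for every $\delta$. For $\delta>0$ and any $L$,
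\begin{equation}
D\le\vartheta\sqrt{\ell/R}\ \sum_{s<L}s^{-1/2}\|A^{s-1}\|.\label{Did}
\end{equation}

In case (2) the series converges. Take $R$ a large multiple of $\ell$, and $L=\lceil M/R\rceil$.

In case (3), $\|A^{s-1}\|=\Theta(s^{r-1})$. With $R=M/L$, \eqref{Did} gives $D=O(L^r\sqrt{\ell/M})$. Take $L=\max\{1,\lfloor c_1(M/\ell)^{1/(2r)}\rfloor\}$ with a small constant $c_1>0$.

In case (4), fix $\alpha\in(0,1/4)$, and take $R=M^{1-2\alpha}$ and $L=\lfloor(1/2-2\alpha)\ln M/\ln\rho\rfloor$. The sum in \eqref{Did} is $O(L^n\rho^L)$, so $D=O(M^{-\alpha}(\ln M)^{n+1/2})\to0$. The rate is at most $(1+o(1))M/L$. Now let $\alpha\to0$.

\emph{Lower bounds in (1) and (3).} Let a scheme have rate at most $R$ and risk at most $\delta$. Put $R'=13nR$ and $H=M/(2R')$. Theorem~\ref{thm:low} gives $\epsilon(R',\delta)\le C_0$.

If $\sum_i1/L^i\le R'$, then at least half of the $L^i$ are at least $H$. For $s\le H$, the discount at rate $R'$ is at least $\min\{1,\sqrt{\ell/M}\}$. Hence
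\[
C_0\ \ge\ \frac\vartheta2\min\{1,\sqrt{\ell/M}\}\sum_{1\le s<H}\|A^{s-1}\|.
\]
In case (1), $\|A^{s-1}\|\ge1$, so $H=O(1)$. In case (3), the sum is $\Omega(H^r)$ for $H\ge2$, so $H=O(\max\{1,M/\ell\}^{1/(2r)})$.

\emph{Lower bound in (4).} Fix $\alpha\in(0,1)$ and $k=\lceil(1/2+\alpha)\ln M/\ln\rho\rceil$. By observability, $c$ does not annihilate a dominant eigenvector, so $\|cA^k\|=\Omega(\rho^k)$. Choose a unit vector $f$ with $cA^kf=\|cA^k\|$. Let $w^i(\tau)=(\vartheta/M)\theta^i_\tau f$, with independent uniform signs. The coefficient of $\theta^i_{t-1-k}$ in $y_1(t)$ is $a=\Omega(M^{\alpha-1/2})$.

Suppose that the rate is less than $(1-\alpha)M/(k+1)$. As in Step 4 above, there is $t>k$ such that the expected number of samples in $[t-k,t]$ is at most $(1-\alpha)M$. Let $U$ be the set of subsystems not sampled in this window. Then $\E|U|\ge\alpha M$, so $|U|\ge\alpha M/2$ with probability at least $\alpha/2$.

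Simulate the scheme as in Step 5, with selected signs $\theta^i_{t-1-k}$. Given everything the simulation has seen, $y_1(t)$ is a constant plus $a$ times a sum of $|U|$ independent uniform signs. Each value of such a sum has probability at most $|U|^{-1/2}$, and at most $1+1/a$ of its values give $|y_1(t)|\le1$. When $|U|\ge\alpha M/2$, we have $(1+1/a)|U|^{-1/2}\to0$. For large $M$ the constraint is therefore violated with probability at least $\alpha/4>2/M$. This contradicts risk at most $1/M$. Letting $\alpha\to0$ completes the proof.
\end{proof}

As an illustration, take the subsystem matrices used by \citet{li}:
\[
A=\begin{pmatrix}1.1&0.12\\0.35&0.0075\end{pmatrix},\qquad B=\begin{pmatrix}1.5\\0.5\end{pmatrix},\qquad c=(0.08,\ 0.02).
\]
This system is controllable and observable, with $\rho\approx1.137$. In the setting above, the best mean inter-sampling time $M/R^*$ stays bounded for deterministic schemes. At risk $1/M$ it is asymptotic to $\ln M/(2\ln\rho)\approx3.89\ln M$. These statements concern large networks. The constants in Sections 3 and 4 are not optimized, and no gain is claimed for small $M$.

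The gain is not limited to identical subsystems. For any network satisfying (A1), any $\delta>0$ and any fixed $L$, \eqref{D} gives
\[
\epsilon(M/L,\delta)\le2L\kappa^L\sqrt{\ell/M}\ \sum_i\bar w^i .
\]
Thus, if $\ln(1/\delta)=o(M)$, any fixed reduction of the sampling rate costs an additional tightening that is a vanishing fraction of $\sum_i\bar w^i$.

\section{Conclusions}

Under uniform boundedness, stabilizability and observability, the uncertainty that a sampling budget leaves in a coupled output is given by \eqref{eps}, up to factors in width and rate that are independent of $M$. A self-triggered DMPC scheme with private coins attains it, while keeping sure local constraint satisfaction, recursive feasibility and input-to-state stability. An additive tightening of the type \eqref{old} cannot be avoided if a two-sided global constraint must hold surely. For the identical networks of Section 5, a risk of $1/M$ per step already allows the sampling rate per subsystem to tend to zero. Measurement noise, inexact solution of the OCP, and disturbances that observe the sampling instants are not covered.

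\appendix

\section{The proof of Lemma \ref{lem:rank}}

\begin{proof}
(a) Let $g$ be the maximum on the right-hand side. Form the block matrix
\[
H_{ab}=\sqrt{\gamma(a)\gamma(b)}\,A^{a-1}A^{b-1},\qquad 1\le a\le\lceil T/2\rceil,\quad1\le b\le\lfloor T/2\rfloor+1.
\]
It is the product of a block column and a block row, so its rank is at most $n$. Its nuclear norm therefore satisfies $\|H\|_*\le n\|H\|$.

Write $s=a+b-1$, so that $\max\{a,b\}\le s\le T$. The blocks $(a,a)$ realize every odd $s\le T$, and the blocks $(a,a+1)$ realize every even $s\le T$. Since $\gamma$ is nonincreasing, $\gamma(s)\|A^{s-1}\|\le\|H_{ab}\|$. The norms of blocks in distinct block rows and distinct block columns sum to at most $\|H\|_*$. Hence
\[
\sum_{s\le T}\gamma(s)\|A^{s-1}\|\le2n\|H\|.
\]

Since $\sqrt s\,\gamma(s)$ is nondecreasing, $\gamma(a)/\gamma(s)\le\sqrt{s/a}$, and likewise for $b$. Therefore
\[
\|H_{ab}\|\le g\,\frac{\sqrt{\gamma(a)\gamma(b)}}{s\gamma(s)}\le g\,k(a,b),\qquad k(a,b)=\max\{a,b\}^{-1/2}(ab)^{-1/4}.
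\]
The symmetric kernel $k$ satisfies
\[
\sum_{b\ge1}k(a,b)b^{-1/2}=a^{-3/4}\sum_{b\le a}b^{-3/4}+a^{-1/4}\sum_{b>a}b^{-5/4}\le8a^{-1/2}.
\]
Schur's test gives $\|H\|\le8g$, which proves (a).

(b) Choose a unit vector $f$ with $cA^kf=\|cA^k\|$. The $m\times m$ Toeplitz matrix with entries $(cA^a)(A^{k-b}f)$, $0\le a,b<m$, has rank at most $n$ and trace $m\|cA^k\|$. Its absolute row and column sums, and hence its norm, are at most $\sum_{|j-k|<m}\|cA^j\|$. The trace is at most the rank times the norm.
\end{proof}

\section{The proof of Lemma \ref{lem:est}}

\begin{proof}
If $D=0$, then all $L^i=1$ and $\tilde x=0$, and the claims are immediate. Assume $D>0$.

On active levels $\gamma(S)=\sqrt{\ell/(RS)}$, which decreases by the factor $2^{-1/2}$ from one level to the next. The sum of $\gamma(S)$ over active levels $S\ge s$ is thus at most $4\gamma(s)$. Exchanging the order of summation in \eqref{h} gives
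\begin{equation}
\sum_{S\text{ active}}\gamma(S)h_S^i\le4D^i.\label{B1}
\end{equation}
Moreover $RS\gamma(S)^2=\ell$ on active levels, so \eqref{q} gives
\begin{equation}
h^i_S/q^i_S=16D\gamma(S)/\ell\qquad\text{whenever }q^i_S<1.\label{B2}
\end{equation}

(a) An epoch contains at most $(L-1)/S+1/2\le2L/S$ blocks of level $S$, and a selected block costs at most two samples. By \eqref{q} and \eqref{B1}, the expected number of samples of subsystem $i$ per step is at most
\[
\frac1{L^i}+\sum_{S\text{ active}}\frac{4q_S^i}{S}\le\frac1{L^i}+\frac{RD^i}{D}.
\]
Summing over $i$ proves (a).

(b) The alive blocks partition $[t_0,t)$, so \eqref{est} gives
\begin{equation}
\tilde x^i(t)=\sum_{b\text{ active, alive at }t}\Big(\frac{\xi_b}{q_b}-1\Big)(A^i)^{t-e_b}\Delta_b-\beta^i(t),\label{B3}
\end{equation}
where $\beta^i(t)$ is the contribution of the inactive alive blocks. These are the most recent blocks. They contain only disturbances of age $s<\ell/R$ and $s\le L^i-1$, for which $\gamma(s)=1$. Hence $\|\beta^i(t)\|\le D^i$.

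Terms with $q_b=1$ vanish. By \eqref{h}, \eqref{B2} and $|\xi_b/q_b-1|\le1/q_b$, the other terms have total norm at most $64\gamma(1)D/\ell$. All these estimates scale linearly with the size of the disturbance. Finally, $\ell\ge\ln1000>6.4$ gives $\nu^i\le11D$.

(c) The terms $\beta^i$ contribute at most $GD$. If $\delta=0$ there are no other terms, so assume $\delta>0$ and $G>0$. By \eqref{B3}, the remaining contribution is
\[
X=\sum_b\Big(\frac{\xi_b}{q_b}-1\Big)Y_b,\qquad
Y_b=\sum_{\tau\le t:\ b\text{ alive at }\tau}F^i_{t-\tau}(A^i)^{\tau-e_b}\Delta_b.
\]
Here $b$ runs over the active blocks of all subsystems with $e_b\le t$ and $q_b<1$, and $i$ is the subsystem of $b$.

We claim that the states up to time $\tau$, and the inputs and disturbances before time $\tau$, are functions of the external randomness and of the coins with $e_b<\tau$. This holds at $\tau=0$. If it holds at $\tau$, then by \eqref{est} the estimates at time $\tau$ depend in addition only on the coins with $e_b=\tau$. The same is then true of $u(\tau)$, of the reactive disturbance $w(\tau)$, and of $x(\tau+1)$. This proves the claim.

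In particular, $\Delta_b$ and $Y_b$ are determined by the external randomness and the coins of blocks that end before $e_b$. Order the blocks by their end times, breaking ties in a fixed way. The summands of $X$ are then martingale differences.

Let $G_b=\sum\|F^i_{t-\tau}\|$, summed over the times $\tau\le t$ at which $b$ is alive. Then $|Y_b|\le G_bh^i_S$. Two blocks of the same subsystem and level are never alive together, so $\sum G_b\le G$ over such blocks. By \eqref{B1} and \eqref{B2}, the differences are bounded by $J=16GD/\ell$, and their conditional variances sum to at most
\[
\sum_b\frac{Y_b^2}{q_b}\le G^2\sum_i\ \sum_{S\text{ active},\ q_S^i<1}\frac{(h_S^i)^2}{q_S^i}\le\frac{64G^2D^2}{\ell}\triangleq V.
\]
The martingale Bernstein inequality \citep{freedman} states that, under these two bounds,
\[
\Pr(X\ge x)\le\exp\Big(-\frac{x^2}{2(V+Jx/3)}\Big).
\]
For $x=18GD$ the right-hand side is $\exp(-324\ell/320)\le\delta$.
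\end{proof}

\section{The proof of Lemma \ref{lem:query}}

\begin{proof}
Set $\mu_i=0$ for $i\notin I$, and suppose that $m\triangleq\sum_i\mu_ia_i>2\eta$. The \emph{record} consists of the internal randomness and the entries read. Let $U$ be the set of unread indices, and let $o=Z-\sum_{i\notin U}a_i\theta_i$. Both are functions of the record, and
\[
\sum_ia_i\theta_i-Z=\sum_{i\in U}a_i\theta_i-o .
\]

Let $P_0$ be the law for uniform $\theta$. Under $P_0$, the mean of $\sum_{i\notin U}\mu_ia_i$ is at most $m/4$. By Markov's inequality, $\sum_{i\in U}\mu_ia_i>\eta$ with probability at least $1/2$. Splitting by the sign of $o$, we may assume that
\[
E=\Big\{\sum_{i\in U}\mu_ia_i>\eta,\ o\le0\Big\}
\]
has $P_0(E)\ge1/4$. In the other case, use $o\ge0$ and the means $-\mu_i$ below.

Let $P_\mu$ be the law for independent signs with means $\mu_i$. The likelihood ratio of the record is $\prod_{i\notin U}(1+\mu_i\theta_i)$. Whether $\theta_i$ is read does not depend on $\theta_i$ itself. The relative entropy of the record under $P_0$ with respect to $P_\mu$ is therefore
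\[
\mathcal K=-\frac12\sum_i\pi_i\ln(1-\mu_i^2)\le\sum_i\pi_i\mu_i^2\le\frac{\ell}{20}.
\]
Data processing gives $\mathcal K\ge P_0(E)\ln(1/P_\mu(E))-\ln2$. Hence $P_\mu(E)\ge e^{-4\mathcal K}/16$.

Under $P_\mu$ and given the record, the unread signs are independent with means $\mu_i$. Let $X=\sum_{i\in U}a_i(\theta_i-\mu_i)$, and take moments conditionally on a record in $E$. Each nonzero summand has kurtosis $(1+3\mu_i^2)/(1-\mu_i^2)\le3$, so $\E X^4\le3(\E X^2)^2$. H\"older's inequality gives $(\E|X|)^2\ge\E X^2/3$. Since $\E X=0$, the Cauchy--Schwarz inequality yields
\[
\Pr(X\ge0)\ge\frac{(\E|X|/2)^2}{\E X^2}\ge\frac1{12}.
\]

On $E\cap\{X\ge0\}$ we have $\sum_ia_i\theta_i-Z>\eta$. Consequently $\delta\ge e^{-4\mathcal K}/192$. As $\mathcal K$ is finite, this excludes $\delta=0$. For $\delta>0$ it gives $\delta^{4/5}\ge1/192$, whereas $\delta^{4/5}\le10^{-2.4}<1/192$. This contradiction proves the lemma.
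\end{proof}

\end{document}
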